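# Lyapunov-Certified Fixed-Time Stabilization of Unknown Nonlinear Systems: Sharp Actuation Thresholds for Subanalytic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a state-feedback policy computed from an inexact model can satisfy a fixed-time Lyapunov inequality on the true plant with no residual term. The plant is smooth and control-affine, with $n$ states and $m$ independent inputs. The policy is continuous, memoryless and subanalytic, a class that contains the usual neural and rational-power controllers. If the input matrix is known and $n>2m$, each such policy fails for every plant whose drift Jacobian lies outside a closed set of measure zero. Either the closed loop is not asymptotically stable, or arbitrarily small states stay away from the origin for a fixed positive time. If the input matrix is also uncertain, the same holds whenever $n>m$. An explicit design shows that both thresholds are sharp. Beyond them, any algorithm that returns such a policy from finitely many samples with Gaussian noise succeeds with probability zero on almost every linear plant. The proof uses a degree argument to find zero dynamics on the tangent cone of the policy graph, and then realizes them as closed-loop motions.

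## 1. Introduction

Fixed-time control seeks exact convergence within a time that does not depend on the initial state. Its standard certificate (Polyakov, 2012) is a positive definite function $V$ satisfying

$$\dot V\le -aV^\mu-bV^\nu,\qquad a,b>0,\quad 0<\mu<1<\nu. \tag{1}$$

For a known controllable linear plant, continuous finite- and fixed-time stabilizers can be built by homogeneity (Bhat and Bernstein, 2005; Andrieu et al., 2008), implicit Lyapunov functions (Korobov, 1979; Polyakov et al., 2015), or optimal control (Weng et al., 2026).

Fixed-time reinforcement learning aims to obtain such policies from data (Kokolakis et al., 2023). Vu (2026) identifies the drift, constructs an inverse-optimal cost that enforces (1) on the identified model, and learns a policy with an integral critic. On the true plant, the identification error adds a constant to (1), so only convergence to a residual set is obtained. One would like to know whether a better cost, critic or identifier could remove this residual.

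Existing robustness results do not answer the question. Homogeneous designs tolerate perturbations that respect their weights, such as matched or suitably triangular ones. Levant and Livne (2016) estimate the accuracy of homogeneous sliding-mode controllers when the relative degree fluctuates. Mariano et al. (2023) show, for a class of Lur'e systems, that motion in the kernel of the output map prevents finite-time convergence of the state. These results concern particular controllers. Shakouri et al. (2026) treat all static feedbacks, but their obstruction concerns asymptotic stabilization of specially chosen sets of discrete-time plants. To our knowledge, no earlier result decides whether *some* static policy retains exact convergence under arbitrarily small, constant, unstructured model errors.

This paper makes three contributions, for continuous subanalytic static policies and smooth plants.

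First, we prove an obstruction (Theorem 1). If the input matrix is known and $n>2m$, the linearizations for which a given policy admits a certificate (1) lie in a closed null set. The certificate may depend arbitrarily on the true plant. If the input matrix is uncertain too, the obstruction applies whenever $n>m$. For linear plants, a version at infinity also excludes global *practical* fixed-time certificates (Corollary 1).

Second, we show that the thresholds are sharp. In the remaining dimensions, one explicit policy meets a prescribed deadline on a neighborhood of a generic model (Theorem 2).

Third, we deduce a dichotomy for learning linear plants from noisy samples (Corollary 2):

| Input matrix | Success probability can tend to one, for almost every plant | Success probability is zero, for almost every plant |
|---|---|---|
| known | $n\le 2m$ | $n>2m$ |
| estimated | $n=m$ | $n>m$ |

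Two classical ideas underlie the proof. Slow modes of high-gain loops are governed by zeros (Young et al., 1977), and asymptotic stability fixes a topological degree (Brockett, 1983; Krasnosel'skii and Zabreiko, 1984). The main new step is to show that the degree forces zero dynamics for an arbitrary subanalytic policy, where no output or sliding surface is given.

*Notation:* The Euclidean norm is $|\cdot|$, the unit sphere of $\mathbb R^n$ is $\mathbb S$, and $\operatorname{sig}^a(s)=|s|^a\operatorname{sgn}s$. Covectors are rows, and $B^\perp=\{\theta:\theta B=0\}$. A set is *conic* if it is invariant under positive scalings. *Definable* means globally subanalytic; this includes semialgebraic sets and bounded subanalytic sets.

## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

Consider

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{2}$$

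**Assumption 1.** The maps $f,g$ are $C^\infty$ near the origin, $f(0)=0$, and $B:=g(0)$ has rank $m$. We write $A:=Df(0)$.

**Definition 1 (Policy).** A policy is a continuous map $k$ from a closed ball centered at the origin to $\mathbb R^m$, with $k(0)=0$ and a definable graph.

This class contains every continuous map vanishing at the origin that is built from finitely many arithmetic operations, rational powers, maxima, implicit definitions, and analytic functions restricted to compact boxes. It thus covers ReLU, tanh and Gaussian networks of any size. It also covers the critic policy of Vu (2026) with frozen weights, analytic design functions and rational exponents.

Closed-loop solutions need not be unique, and stability properties refer to all of them.

**Definition 2 (Small-time stability; cf. d'Andréa-Novel et al., 2019).** The origin is small-time stable if it is Lyapunov stable and, for each $\tau>0$, all solutions starting in some neighborhood of it vanish for $t\ge\tau$.

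This is finite-time stability with a settling time that is continuous at the origin (Bhat and Bernstein, 2000). Any continuous certificate (1), even a local one, implies it, because the settling time is at most $V(x_0)^{1-\mu}/(a(1-\mu))$.

**Definition 3 (Slow motion).** The closed loop has a slow motion if there are $\tau>0$, a continuous curve $\bar x:[0,\tau]\to\mathbb R^n\setminus\{0\}$, and solutions $x_r$ such that $x_r/r\to\bar x$ uniformly as $r\downarrow0$.

A slow motion excludes small-time stability.

### 2.2. Geometric Tools

We use the following known results.

**(T1)** (van den Dries and Miller, 1996.) Definable sets are closed under first-order definitions and admit definable choice. Bounded definable functions of one variable have one-sided limits. Dimension is additive over fibers and does not increase under definable maps. A nonempty definable set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$. Every definable set has a finite partition into definable analytic manifolds that a given coordinate projection maps submersively onto manifolds.

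Every finite family of definable sets has a compatible finite Whitney stratification. If $T_p$ is the tangent space of the stratum through $p$, then $p\mapsto T_p$ is lower semicontinuous: when $p_i\to p$, each vector of $T_p$ is a limit of vectors of $T_{p_i}$.

**(T2)** (Puiseux theorem with parameters; Pawłucki, 1984.) Let $M$ be a definable analytic manifold and $\rho:M\times(0,1)\to\mathbb R^N$ be bounded and definable. There is an integer $q\ge1$ such that $\rho(w,\varepsilon^q)$ extends analytically near $(w,0)$, for all $w$ outside a definable subset of $M$ of smaller dimension.

**(T3)** (Michael, 1956.) A lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\mathbb R^n$ has a continuous selection through any point of its graph.

**(T4)** (Krasnosel'skii and Zabreiko, 1984; Amann, 1982; Coron, 2007, Ch. 11.) A continuous vector field $F$ with an asymptotically stable origin has degree $(-1)^n$ on small spheres. It has this degree on large spheres if $\nabla V^\top F<0$ outside a ball, for some radially unbounded $C^1$ function $V$.

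Partitions and stratifications of conic subsets of $\{x\ne0\}$ are made on $\{|x|=1\}$ and extended by scaling, so their pieces are conic.

**Lemma 1 (Generic covectors).** *Let $\Sigma$ be a conic manifold and $\ell$ a linear map with no zero on $\Sigma$. For almost every covector $\theta$, the function $\theta\ell$ has no critical point on $\Sigma$.*

*Proof.* Nonzero values are regular, as differentiation in the radial direction shows. The map $(\theta,p)\mapsto\theta\ell(p)$ is a submersion, so zero is a regular value for almost every $\theta$ by parametric transversality. ∎

**Remark 1.** Under Assumption 1, the feasibility condition of Vu (2026), namely $g^\top\nabla V_d\ne0$ for $x\ne0$, forces $m=n$. Otherwise $\ker g^\top$ has a continuous unit section near the origin, of degree zero on small spheres. By (T4), $-\nabla V_d$ has nonzero degree, so the two fields are parallel somewhere. The results below make no feasibility assumption.

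## 3. Slow Motions of Subanalytic Policies

Throughout this section, fix a policy $k$.

### 3.1. The Limit Cone

Let $\Gamma_r$ be the graph of $k_r(x):=k(rx)/r$. Write $w=(x,u)$ and $\pi(w)=x$, and define

$$C:=\{w:\operatorname{dist}(w,\Gamma_r)\to0\text{ as }r\downarrow0\}.$$

This is a closed definable cone. Since $\operatorname{dist}(w,\Gamma_r)$ has a limit, $C$ contains every limit of points $w_i\in\Gamma_{r_i}$ with $r_i\downarrow0$. For a non-Lipschitz policy, $C$ need not be a graph.

**Lemma 2 (Generic part of the cone).** *We have $\dim C\le n$. There is a relatively open, conic, definable set $C^\circ\subset C$ with $\dim(C\setminus C^\circ)<n$ and the following properties. It is an $n$-dimensional analytic manifold, or is empty, and $\pi|_{C^\circ}$ has locally constant rank. Near each of its points there is an analytic map $(X,U)(p,\varepsilon)$, with $p\in\mathbb R^n$, such that $(X,U)(\cdot,0)$ parametrizes $C^\circ$ and*

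$$(X,U)(p,\varepsilon)\in\Gamma_{\varepsilon^q}\quad(\varepsilon>0),\qquad \det\partial_pX=\varepsilon^hd(p,\varepsilon), \tag{3}$$

*where $q\ge1$ and $h\ge0$ are integers and $d$ is analytic and nowhere zero.*

*Proof.* The set $\{(r,w):r>0,\ w\in\Gamma_r\}$ has dimension $n+1$, and its frontier contains $\{0\}\times C$. Hence $\dim C\le n$.

Choose definably a point $\rho(w,r)\in\Gamma_r$ nearest to $w$. Apply (T2) on the $n$-dimensional strata of $C\cap\{|w|<1\}$. Outside a definable set of dimension less than $n$, this gives $(X,U)$ and the first part of (3).

For small $\varepsilon>0$, the map $(X,U)(\cdot,\varepsilon)$ is locally injective with values in a graph. So $X(\cdot,\varepsilon)$ is locally injective, and $\det\partial_pX\not\equiv0$. The second part of (3) holds wherever the order of this determinant in $\varepsilon$ is locally constant. The remaining points form a nowhere dense set. That set is definable, because orders are compared by boundedness of ratios as $r\downarrow0$.

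Remove also the points where the rank of $\pi$ is not locally constant. All required properties are invariant under scaling, so the removed set can be taken closed and conic. ∎

Fix a pair $(A,B)$ with $B$ injective. For a manifold $R\subset\mathbb R^{n+m}$ on which $\pi$ has locally constant rank, put

$$P_w:=\pi(T_wR),\qquad \widehat R:=\{(x,u,v):w\in R,\ v+Bu\in P_w\}.$$

Let $L_{w,v}$ be the projection of $T_{(w,v)}\widehat R$ to the $(x,v)$ variables. Call $w$ *consistent in $R$* if

$$\xi:=Ax+Bu\in P_w,\qquad (\xi,A\xi)\in L_{w,Ax}. \tag{4}$$

**Lemma 3 (Consistency).** *Condition (4) holds if and only if some smooth curve in $R$, equal to $w$ at $t=0$, satisfies $\dot x=Ax+Bu+O(t^2)$.*

*Proof.* Given such a curve, $v=\dot x-Bu$ lifts it to $\widehat R$ with $v=Ax+O(t^2)$. This gives (4).

Conversely, take a curve in $\widehat R$ through $(w,Ax)$ with $\dot x(0)=\xi$ and $\dot v(0)=A\xi$. Use coordinates $(s,s')$ on $R$ in which $x=\phi(s)$ for an immersion $\phi$. Write $v+Bu=D\phi(s(t))\zeta(t)$, so that $\zeta(0)=\dot s(0)$. Replace $s(t)$ by $s(0)+\int_0^t\zeta$. This changes the curve by $O(t^2)$, and the new curve satisfies $\dot x=v+Bu+O(t^2)=Ax+Bu+O(t^2)$. ∎

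For $w\in C^\circ$, define

$$K_w:=\{B\delta:(0,\delta)\in T_wC^\circ\}\cap P_w .$$

Suppose $j=\dim K_w$ is constant near $w$. Let $S$ be the local image of $C^\circ$ under $\pi$. Its codimension $c$ equals the dimension of the fibers of $\pi|_{C^\circ}$, so $j\le c\le m$. Choose an analytic $c\times n$ matrix $\Pi(x)$ with kernel $T_xS$.

The map $\Phi(x,u)=(x,-\Pi(x)Bu)$ from $C^\circ$ to $S\times\mathbb R^c$ has constant rank $n-j$. Its local image submerses onto $S$. That image is therefore given by $j$ equations $\psi=0$, with $\psi$ submersive in its second argument. Put $\Psi(x,v)=\psi(x,\Pi(x)v)$. Membership in $\widehat{C^\circ}$ means $\Phi(x,u)=(x,\Pi(x)v)$, and hence

$$L_{w,v}=\ker d\Psi\subset P_w\times\mathbb R^n,\qquad \partial_v\Psi\text{ maps onto }\mathbb R^j. \tag{5}$$

**Definition 4 (Regular point).** A point $w\in C^\circ$ with $x\neq0$ is regular for $(A,B)$ if it is consistent in $C^\circ$, the dimension of $K$ is constant near $w$, and no nonzero $\kappa\in K_w$ satisfies $(\kappa,A\kappa)\in L_{w,Ax}$.

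This is a definable condition on $(w,A,B)$.

### 3.2. From Regular Points to Closed-Loop Motions

**Lemma 4 (Realization of formal solutions).** *Let $G(p,\varepsilon)$ be $C^\infty$, with Taylor coefficients at $\varepsilon=0$ analytic in $p$. Suppose that $\varepsilon^h\dot p=G(p,\varepsilon)$ has a formal solution $\sum_{i\ge0}p_i(t)\varepsilon^i$ whose coefficients are analytic on a common interval. Then, on some subinterval, it has true solutions converging uniformly to $p_0$ as $\varepsilon\downarrow0$.*

*Proof.* See Appendix A. ∎

**Proposition 1.** *If $(A,B)$ has a regular point, then every plant satisfying Assumption 1 with this linearization has a slow motion under $k$.*

*Proof.* We first solve, near the regular point, the forced limit problem

$$\dot x=Ax+Bu+e(t),\qquad (x,u)\in C^\circ. \tag{6}$$

Set $H(x,e)=\Psi(x,Ax+e)$ for $x\in S$. By (5) and regularity, $\partial_xH$ maps $K_w$ isomorphically onto $\mathbb R^j$. In particular, $\mathcal M=\{H=0\}$ is a manifold. For $(x,e)\in\mathcal M$, consider the following equations for $u$, subject to $(x,u)\in C^\circ$:

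$$\Pi(x)(Ax+Bu+e)=0,\qquad \partial_xH\,(Ax+Bu+e)+\partial_eH\,\dot e=0.$$

Both hold at the regular point with $e=\dot e=0$. The first defines a $j$-dimensional fiber of $\Phi$, along which $Bu$ varies in the directions $K_w$. By the implicit function theorem, the second then determines an analytic function $u(x,e,\dot e)$.

The resulting velocity $(Ax+Bu+e,\dot e)$ is tangent to $\mathcal M$. Thus (6) with $e=0$ has an analytic solution on a compact interval $I$, with $x$ nowhere zero. For every analytic $e$ on $I$ and all small $s$, the problem with forcing $se$ has a nearby solution on the same interval, analytic in $(s,t)$.

Let $p_0(t)$ represent the unforced solution in the coordinates of Lemma 2. Let $\mathcal L$ be the linearization at $p_0$ of

$$p\mapsto\tfrac{d}{dt}X(p,0)-AX(p,0)-BU(p,0).$$

Differentiating the forced solutions at $s=0$ shows that $\mathcal L$ maps the analytic functions $I\to\mathbb R^n$ onto themselves.

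Now put $r=\varepsilon^q$. By (3), $rX(p(t),\varepsilon)$ is a closed-loop solution whenever

$$\partial_pX\,\dot p=r^{-1}f(rX)+g(rX)U. \tag{7}$$

The right side is smooth at $\varepsilon=0$, where it equals $AX+BU$, and its Taylor coefficients are analytic in $p$. Substituting $\sum p_i\varepsilon^i$ gives $\mathcal Lp_i=e_i$ for $i\ge1$, where $e_i$ is analytic on $I$ and determined by earlier coefficients. Hence (7) has a formal solution.

Multiplication by $d^{-1}\operatorname{adj}\partial_pX$ puts (7) in the form of Lemma 4, and is reversible for $\varepsilon>0$. That lemma gives a slow motion with $\bar x=X(p_0,0)$. ∎

### 3.3. Existence of Regular Points

We treat two cases.

- **Case I:** $n>2m$, the injective matrix $B$ is fixed, and the parameter is $A$.
- **Case II:** $n>m$, and the parameter is $(A,B)$.

Let $\mathcal R$ be the definable set of parameters having a regular point. Let $\mathcal N_0$ be the closure of the set of parameters for which $B$ is not injective, or $Ax+Bu=0$ for some $(x,u)\in C$ with $x\in\mathbb S$. Such points $(x,u)$ form a set of dimension at most $n-1$, and each imposes $n$ independent conditions on $A$. So $\mathcal N_0$ has positive codimension.

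Put $F_r(x)=Ax+Bk_r(x)$. On a compact set of parameters outside $\mathcal N_0$,

$$\min_{\mathbb S}|F_r|\ge c_0>0\quad\text{for all small }r. \tag{8}$$

Otherwise, injectivity of $B$ would bound $k_r(x)$ along a violating sequence, and a limit point would contradict the definition of $\mathcal N_0$. The degree of $F_r$ on $\mathbb S$ is therefore independent of small $r$ and locally constant in the parameter. Let $\mathcal O$ be the open set of parameters outside $\mathcal N_0$ where this degree is nonzero.

In Case I, remove from $C^\circ$ the nowhere dense conic set where $\dim K_w$ is not locally constant. The conclusions of Lemma 2 remain valid.

**Lemma 5 (Degree argument).** *Let the parameter lie in $\mathcal O$, and let $\theta\in B^\perp$ be a unit covector. Let $\Xi:\mathbb S\to\mathbb R^n$ be continuous, with $\theta\Xi(x)=\theta Ax$. Then*

$$Ax+Bu=s\,\Xi(x)$$

*for some $(x,u)\in\overline{C^\circ}$ with $x\in\mathbb S$, and some $s\in[0,1]$.*

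*Proof.* Take a polynomial map $\Xi'$ within $\epsilon$ of $\Xi$ on $\mathbb S$. The definable set

$$\{Ax+Bu-s\Xi'(x):(x,u)\in C\setminus C^\circ,\ x\in\mathbb S,\ s\in[0,1]\}$$

has dimension at most $n-1$. Choose $e$ outside it with $|e|<3\epsilon$ and $\theta e>\epsilon$.

Consider the homotopy $F_r-s\Xi'-e$. At $s=0$ its degree is nonzero for small $\epsilon$ and $r$, by (8). At $s=1$ its $\theta$-component equals $\theta(\Xi-\Xi')-\theta e<0$, so its degree is zero. It therefore vanishes at some $(x_r,s_r)$.

The values $k_r(x_r)$ are bounded. A limit as $r\downarrow0$ gives $(x,u)\in C$ with $Ax+Bu-s\Xi'(x)=e$. By the choice of $e$, this point lies in $C^\circ$. Let $\epsilon\downarrow0$ and take another limit. ∎

**Lemma 6 (Approximation of curves).** *The set $\overline{C^\circ}\cap\{x\ne0\}$ has a finite partition into conic definable manifolds $R$, each submersing under $\pi$ onto a manifold $S_R$, such that every smooth curve germ in $R$ is a $C^2$ limit of curves in $C^\circ$.*

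*Proof.* On the slice $|x|=1$, choose definably $\rho(w,s)\in C^\circ$ within distance $s$ of $w$. Apply (T2) to $\rho-w$ on each manifold of a partition, and repeat on the exceptional sets by descending dimension. On every resulting piece, $\rho(\cdot,s)$ tends locally in $C^2$ to the inclusion. This property passes to submanifolds, so we may refine the partition to obtain submersions. Extend by scaling. ∎

**Proposition 2.** *In both cases, $\mathcal O\subset\overline{\mathcal R}$.*

*Proof in Case II.* Take a conic Whitney stratification of $\mathbb R^n\setminus\{0\}$ compatible with all $S_R$. By Lemma 1, after an arbitrarily small change of $B$, there is a unit $\theta\in B^\perp$ that is nonzero on every $T_x$. The affine spaces $\{\xi\in T_x:\theta\xi=\theta Ax\}$ are lower semicontinuous in $x$, so they have a continuous selection $\Xi$.

Lemma 5 gives a point of some $R$ with $Ax+Bu\in T_x\subset T_xS_R$. Choose a curve in $R$ through it with $\dot x(0)=Ax+Bu$, and approximate this curve by a curve $w'$ in $C^\circ$.

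The space $\{\delta:(0,\delta)\in T_{w'(0)}C^\circ\}$ has dimension $\operatorname{codim}P_{w'(0)}$. Some $B'$ arbitrarily near $B$ therefore maps it onto a complement of $P_{w'(0)}$. For this $B'$ we have $K=0$ near $w'(0)$. Choose $A'$ near $A$ with $A'x'+B'u'=\dot x'$ at $t=0$. By (5) with $j=0$, the point $w'(0)$ is regular for $(A',B')$.

*Proof in Case I.* Choose coordinates $x=(y,z)\in\mathbb R^{n-m}\times\mathbb R^m$ in which $Bu=(0,u)$. Let $A_{12}$ be the block of $A$ that maps $z$ to $\dot y$.

*Step 1: A stratification independent of $A$.* Partition each $\widehat R$ into conic manifolds that submerse onto manifolds in $(x,v)$-space. Take a conic Whitney stratification of $\{(x,v):x\ne0\}$ compatible with these images and with the sets $S_R\times\mathbb R^n$. Define

$$T^A_x:=\{\xi:(\xi,A\xi)\in T_{(x,Ax)}\}.$$

Then

$$(x,u)\in R,\quad Ax+Bu\in T_x^A\quad\Longrightarrow\quad (x,u)\text{ is consistent in }R. \tag{9}$$

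Indeed, compatibility with $S_R\times\mathbb R^n$ gives $(x,u,Ax)\in\widehat R$. The piece containing this point submerses onto a manifold containing the stratum through $(x,Ax)$. Hence $T_{(x,Ax)}\subset L_{w,Ax}$.

The annihilator of $T^A_x$ consists of the covectors $\alpha+\beta A$ for which $(\alpha,\beta)$ annihilates $T_{(x,Ax)}$. We treat $\beta=0$ and $\beta\ne0$ separately. Put

$$\Theta:=\{\alpha\in B^\perp:(\alpha,0)\text{ annihilates }T_{(x,v)}\text{ at some point with }y\ne0\},$$

$$Z_A:=\{(x,\alpha+\beta A):y\ne0,\ \beta\ne0,\ (\alpha,\beta)\text{ annihilates }T_{(x,Ax)},\ \alpha+\beta A\in B^\perp\}.$$

The set $\Theta$ is definable and invariant under multiplication by real scalars. It is null in $B^\perp$ by Lemma 1, so its closure is nowhere dense.

*Step 2: Generic conditions.* Since $\mathcal O$ is open, it suffices to treat a dense set of matrices $A$. We impose four conditions.

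**(G1)** The graph of $A$ is transverse to all strata.

This holds almost everywhere, because $(x,A)\mapsto(x,Ax)$ is a submersion for $x\neq0$. The inverse images of the strata are then conic manifolds with tangent spaces $T^A_x$. Transversality and (T1) make $x\mapsto T_x^A$ lower semicontinuous.

**(G2)** $\dim Z_A\le n-m$.

The conormal bundles of the strata have dimension $2n$. Fix a point $(x,v,\alpha,\beta)$ of one, with $y\ne0$ and $\beta\ne0$. The equations $Ax=v$ and $\beta AB=-\alpha B$ are $n+m$ independent affine conditions on $A$, since $x\notin\operatorname{im}B$. The fiber dimension formula gives (G2) almost everywhere.

**(G3)** $A_{12}$ is injective. If $n=2m+1$, the matrices $[\,y_i\ \ A_{12}\,]$ are also nonsingular, where the $y_i$ generate the rays in the $y$-projection of

$$C^\sharp:=\{w\in C^\circ:\dim P_w=m+1,\ K_w=\operatorname{im}B\}.$$

There are finitely many such rays, because $C^\sharp$ is open in $C^\circ$ and $y$ has rank one on it.

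**(G4)** Some unit covector $\theta_0\in B^\perp\setminus\overline\Theta$ satisfies $\theta_0AB=0$.

Since $n>2m$, some unit covector annihilates both $B$ and $AB$. Perturb it out of $\overline\Theta$, and perturb $A_{12}$ to preserve the equation. Thus (G4) holds on a dense set. Conditions (G1)–(G3) fail only on definable null sets, which are nowhere dense. All four conditions therefore hold together on a dense set.

*Step 3: A comparison field.* We want to apply Lemma 5 with $\Xi(x)\in T_x^A$. This may be impossible near $y=0$. In that region we shall instead choose $\Xi$ so that the equation of Lemma 5 has no solution.

Let $d_0=\frac12\operatorname{dist}(\theta_0,\Theta)\in(0,\frac12]$. Let $(Ax)_y$ be the $y$-component of $Ax$, which is nonzero on $\mathbb S\cap\{y=0\}$ by (G3). Choose $c_1$ with $c_1|(Ax)_y|^2\ge3$ there, and put $\bar\eta=c_1\|A\|+1$. By (G4), for small $\delta>0$,

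$$c_1|(Ax)_y|^2\ge2,\qquad |\theta_0Ax|<d_0/\bar\eta\qquad\text{on }\mathbb S\cap\{|y|\le\delta\}. \tag{10}$$

The set $Z_A$ is invariant under scaling of $x$. By (G2), we may therefore choose $\delta$ so that

$$Z^\delta:=Z_A\cap\{x\in\mathbb S,\ |y|=\delta\}$$

has dimension at most $n-m-2$.

By Lemma 1, choose a unit $\theta\in B^\perp$ that is nonzero on every $T_x^A$ with $y\ne0$. Take it so close to $\theta_0$ that (10) holds for $\theta$ and $\operatorname{dist}(\theta,\Theta)\ge d_0$.

Regard $(Ax)_y^\top$ as an element of $B^\perp$. The set

$$\{\zeta+\lambda\theta-c_1(Ax)_y^\top:(x,\zeta)\in Z^\delta,\ \lambda\in\mathbb R\}$$

has dimension less than $\dim B^\perp=n-m$. Choose a small $\eta_0\in B^\perp$ outside it, and set $\eta(x)=c_1(Ax)_y^\top+\eta_0$. Then

$$|\eta(x)|\le\bar\eta,\qquad \eta(x)Ax\ge1\qquad\text{on }\mathbb S\cap\{|y|\le\delta\}. \tag{11}$$

We claim that there is a continuous $\Xi$ on $\mathbb S$ with

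$$\theta\Xi=\theta Ax,\qquad \Xi\in T_x^A\ \text{ if }|y|\ge\delta,\qquad \eta\,\Xi<1\ \text{ if }|y|\le\delta. \tag{12}$$

First consider each point separately. For $|y|>\delta$, a solution exists by the choice of $\theta$. For $|y|<\delta$, the vector $(\theta Ax)\theta^\top$ works by (10).

Let $|y|=\delta$. If $\theta$ and $\eta(x)$ are independent on $T_x^A$, we can prescribe $\eta\Xi=0$. Otherwise,

$$\eta(x)-\lambda\theta=\alpha+\beta A$$

for some scalar $\lambda$ and some $(\alpha,\beta)$ annihilating $T_{(x,Ax)}$. The choice of $\eta_0$ excludes $\beta\ne0$. Hence $\eta(x)-\lambda\theta\in\Theta$, which gives $|\lambda|d_0\le\bar\eta$. Every $\Xi\in T_x^A$ with $\theta\Xi=\theta Ax$ then satisfies $\eta\Xi=\lambda\theta Ax<1$, by (10).

At points with $|y|\ge\delta$, (T3) extends the chosen vector to a local continuous selection of $\{\xi\in T_x^A:\theta\xi=\theta Ax\}$. Strict inequalities persist nearby, so (12) has a continuous solution near every point of $\mathbb S$. The conditions are convex in $\Xi$, and a partition of unity proves the claim.

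Lemma 5 now gives $Ax+Bu=s\Xi(x)$ at a point of some $R$. If $|y|\le\delta$, applying $\eta(x)$ contradicts (11) and (12). Thus $|y|>\delta$, and the point is consistent by (9).

*Step 4: Perturbation to a regular point.* Put $\xi=Ax+Bu$. We construct a curve $w'$ in $C^\circ$ and a matrix $A'$ arbitrarily near $A$ such that, at $t=0$,

$$A'x'=\dot x'-Bu',\qquad A'\dot x'=\ddot x'-B\dot u',\qquad K_{w'}\cap\operatorname{span}(x',\dot x')=0. \tag{13}$$

Suppose first that $\xi=\lambda x$. Choose $w'(0)\in C^\circ$ near $w$, and put $w'(t)=e^{\lambda t}w'(0)$. Choose $A'$ near $A$ satisfying the first equation of (13). The second follows from it. The third condition holds because $y'\ne0$ and $K_{w'}\subset\operatorname{im}B$.

Suppose next that $x$ and $\xi$ are independent. Approximate the curve of Lemma 3 by a curve $w'$ in $C^\circ$. The two equations of (13) then have a solution $A'$ near $A$. Both $K_{w'}$ and $x'$ lie in $P_{w'}$. If $P_{w'}\ne K_{w'}+\mathbb Rx'$, a further small change of the curve gives $\dot x'\notin K_{w'}+\mathbb Rx'$, and hence (13).

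If instead $P_{w'}=K_{w'}+\mathbb Rx'$, then $n-c=j+1$. Since $j\le c\le m$ and $n>2m$, we obtain $j=c=m$ and $n=2m+1$. The curve thus lies in $C^\sharp$, and $y'(t)$ stays on a ray generated by some $y_i$. Writing $\dot x'=\lambda x'+B\zeta$ with $\zeta\ne0$, we find

$$A'_{12}\zeta=\ddot y'-\lambda\dot y'\in\mathbb Ry_i.$$

This contradicts (G3) when $A'$ is close to $A$. Hence (13) can always be achieved.

By Lemma 3, $w'(0)$ is consistent for $A'$. The last condition in (13) lets us vary $A'|_{K_{w'}}$ freely while preserving both equations. Since $\partial_v\Psi$ is onto, an arbitrarily small variation makes

$$(\partial_x\Psi+\partial_v\Psi A')|_{K_{w'}}$$

invertible. By (5), the point is then regular. ∎

## 4. Fixed-Time Closed-Loop Analysis and Learnability

### 4.1. The Obstruction

**Theorem 1 (Generic loss of small-time stability).** *Let $k$ be a policy in the sense of Definition 1.*

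*(i) Let $n>2m$, and fix $B$ of rank $m$. There is a closed definable set $\mathcal N\subset\mathbb R^{n\times n}$ of positive codimension with the following property. If a plant satisfies Assumption 1 with $g(0)=B$ and $Df(0)\notin\mathcal N$, then its closed loop under $k$ either is not asymptotically stable or has a slow motion.*

*(ii) Let $n>m$. The same conclusion holds whenever $(Df(0),g(0))$ lies outside a closed definable set of positive codimension in $\mathbb R^{n\times(n+m)}$.*

*For these plants, the origin is not small-time stable, and no continuous positive definite function satisfies (1) along the solutions in a neighborhood of it.*

*Proof.* In either case, take

$$\mathcal N=\mathcal N_0\cup\operatorname{cl}(\overline{\mathcal R}\setminus\mathcal R),$$

which has positive codimension by (T1). Let the parameter lie outside $\mathcal N$, and suppose the closed loop is asymptotically stable. Since $k(rx)\to0$,

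$$r^{-1}\big[f(rx)+g(rx)k(rx)\big]-F_r(x)=O(r)+O(|k(rx)|)\to0$$

uniformly on $\mathbb S$. By (8) and (T4), the parameter belongs to $\mathcal O$. Proposition 2 places it in $\overline{\mathcal R}$, and hence in $\mathcal R$. Proposition 1 gives a slow motion. ∎

The exceptional set does not depend on the higher-order terms of $f$ and $g$. Exact knowledge of all those terms therefore does not remove the obstruction.

**Corollary 1 (Global practical certificates).** *Let $k:\mathbb R^n\to\mathbb R^m$ be continuous and definable, with $k(0)=0$. In either case of Theorem 1, consider linear plants with parameter outside a suitable closed definable set of positive codimension. Their closed loops admit no nonnegative, radially unbounded $C^1$ function satisfying*

$$\dot V\le-bV^\nu+\Delta\quad\text{on }\mathbb R^n,\qquad b>0,\quad \nu>1,\quad \Delta\ge0.$$

*Proof.* Repeat Section 3 with $r\to\infty$ and $r=\varepsilon^{-q}$. For a linear plant, the right side of (7) is exactly $AX+BU$, so every step applies. A function $V$ as stated gives nonzero degree on large spheres, by (T4). Outside the exceptional set, we obtain solutions with $|x_r(\tau)|\to\infty$ for a fixed $\tau>0$. But the differential inequality bounds $V(x(\tau))$ independently of $x(0)$, which is a contradiction. ∎

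### 4.2. Robust Design in the Remaining Dimensions

Use the coordinates $(y,z)$ of Section 3.3. If $n\le2m$, almost every model $\hat A$ satisfies $\operatorname{rank}[B,\hat AB]=n$, which means that $\hat A_{12}$ has full row rank. When $n=m$, the variable $y$ is absent. The following design uses the implicit Lyapunov method of Korobov (1979) and Polyakov et al. (2015).

**Theorem 2 (Sharpness).** *Let $\hat A_{12}$ have a right inverse $J$, and put $\epsilon=1/(4\|J\|+4)$. For all $L_0,T_{\max}>0$, there are a continuous semialgebraic feedback $k$ with $k(0)=0$, and a continuous, positive definite, radially unbounded $V$, with the following property. Every solution of*

$$\dot y=\hat A_{12}z+d_1,\qquad \dot z=k(x)+d_2,$$

$$|d_1|\le L_0|y|+\epsilon|z|,\qquad |d_2|\le L_0|x|+\tfrac12|k(x)| \tag{14}$$

*satisfies one common inequality (1) and vanishes for $t\ge T_{\max}$.*

*Proof.* Choose a rational $\sigma$ with $0<\sigma\le1/(2\|J\|+5)$, and put

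$$\omega(s)=\omega_0(s^{-\sigma}+s^\sigma),\qquad \omega_0\ge\max\{1,\ 2L_0,\ 6/(\sigma T_{\max})\}.$$

Let $e=z/\omega+Jy$ and $Q(x,\omega)=|y|^2+|e|^2$. Since $|\omega\,\partial_\omega Q|\le(2+\|J\|)Q$,

$$\left|\frac{d\log Q(x,\omega(s))}{d\log s}\right|\le\frac12. \tag{15}$$

Thus $V=Q(x,\omega(V))$ has a unique positive solution for $x\ne0$, and this solution is smooth and semialgebraic. By (15), it tends to $0$ as $x\to0$ and to $\infty$ as $|x|\to\infty$. Set $V(0)=0$ and

$$k(x)=-\gamma\,\omega^2e,\qquad \omega=\omega(V(x)).$$

Since $|e|\le V^{1/2}$ and $\sigma<1/4$, this feedback extends continuously by $k(0)=0$.

We have $\dot y=-\omega y+\omega\hat A_{12}e+d_1$ and $|d_1|\le\omega(|y|/2+|e|)$. Differentiating $Q$ with $\omega$ held fixed gives

$$\tfrac12\partial_xQ\,\dot x\le\omega\left[-\tfrac12|y|^2+c_2|y||e|-(\tfrac\gamma2-c_2)|e|^2\right],$$

where $c_2$ depends only on $\hat A_{12}$ and $J$. For $\gamma=2c_2^2+2c_2+1$, the right side is at most $-\omega Q/4$. Implicit differentiation and (15) yield

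$$\dot V\le-\tfrac13\omega V=-\tfrac{\omega_0}{3}\big(V^{1-\sigma}+V^{1+\sigma}\big).$$

The settling time is at most $6/(\omega_0\sigma)\le T_{\max}$. ∎

With $L_0=\|\hat A\|+1$, the bounds (14) hold near the origin for every smooth plant with $g(0)=B$ and $\|Df(0)-\hat A\|<\epsilon$. For linear plants they hold globally. When $n=m$ and $B$ is estimated by $\hat B$, use $u=\hat B^{-1}k(x)$. The same conclusions then hold if also $\|B\hat B^{-1}-I\|<1/2$. Neither dimension condition in Theorem 1 can therefore be weakened.

**Remark 2 (A cost that tolerates model error).** Let $\ell(x,u)=\omega V+\omega^{-3}|u|^2$, with $\ell(0,u)=0$. Consider any plant that satisfies (14) globally under $k$. Along its closed loop, $\ell\le-3(1+\gamma^2)\dot V$, so its optimal value satisfies $V^*\le3(1+\gamma^2)V$. Along any optimal trajectory, $\dot V^*\le-\omega(V)V$. Since $s\,\omega(s)$ is increasing, that trajectory reaches the origin by time $(1+\gamma^2)T_{\max}$. Thus a cost built from an inexact model can give exact fixed-time optimal trajectories in these dimensions.

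### 4.3. Learning from Noisy Data

A *learning algorithm* observes finitely many state samples, each corrupted by independent nondegenerate Gaussian noise. Its initial states, inputs, sampling times and stopping rule may depend measurably on earlier observations and on an independent random seed. It returns a policy on a fixed ball, measurably for the uniform norm. It *succeeds* if this policy makes the origin of the true plant small-time stable.

**Corollary 2 (Learning dichotomy).** *Consider linear plants with injective $B$.*

*(i) Suppose that $B$ is known and $n>2m$, or that $B$ is unknown and $n>m$. Every learning algorithm has success probability zero for almost every plant.*

*(ii) Suppose that $B$ is known and $n\le2m$, or that $B$ is unknown and $n=m$. There is a sequence of learning algorithms whose success probability tends to one for every plant with $\operatorname{rank}[B,AB]=n$. With probability tending to one, the feedbacks they construct satisfy (1) globally with any prescribed deadline.*

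*Proof.* (i) Let $D$ consist of the seed and the observations. For every plant, its law is absolutely continuous with respect to the same $\sigma$-finite measure $\mathbb Q$. This measure is the product of the seed law and Lebesgue measure on the disjoint union of the spaces $\mathbb R^{nN}$.

Success is a Borel condition on the policy and the plant. Indeed, consider the existence of a solution from $|x|\le\delta$ that reaches $|x|=\rho$ by time $\tau$, or has $|x(\tau)|\ge1/i$. This is a closed condition by the Arzelà–Ascoli theorem. Definition 2 is obtained from such conditions by countable Boolean operations.

For each $D$, Theorem 1 shows that the successful parameters form a null set. By Tonelli's theorem, for almost every parameter the successful $D$ form a $\mathbb Q$-null set.

(ii) Estimate the unknown matrices by difference quotients of step $N^{-1/4}$, averaged over $N$ experiments for each coordinate initial state and each coordinate input. These estimates converge in probability. Apply Theorem 2, with $J$ the pseudoinverse of $\hat A_{12}$. ∎

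Controllers with memory can avoid the obstruction. The next statement is a variant of iterative state steering (Lucibello and Oriolo, 2001), included to mark the scope of Theorem 1.

**Proposition 3 (Controllers with memory).** *Let $(\hat A,\hat B)$ be controllable. There is one sampled controller, with accumulating sampling times, that makes the origin small-time stable for every plant satisfying Assumption 1 with linearization sufficiently close to $(\hat A,\hat B)$.*

*Proof.* Let $W$ and $\hat W$ be the true and nominal controllability matrices, and let $\hat W^+$ be a right inverse of $\hat W$. For nearby plants, $\|I-W\hat W^+\|<1$. Fix $\varphi\in C_c^\infty(0,1)$ with integral one. At a sampled state $x_i\ne0$, put $\operatorname{col}(v_0,\dots,v_{n-1})=-\hat W^+x_i$ and $\tau_i=|x_i|^{1/(4n)}$. Apply

$$u(t)=\sum_{l=0}^{n-1}\tau_i^{-l-1}\varphi^{(l)}(t/\tau_i)\,v_l,\qquad 0\le t\le\tau_i.$$

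On this interval $u$ and $x$ are $O(|x_i|^{3/4})$, so the nonlinear terms are $O(|x_i|^{3/2})$. Integration by parts gives $x_{i+1}=(I-W\hat W^+)x_i+o(|x_i|)$. For small $x_0$, the samples decay geometrically and $\sum\tau_i=O(|x_0|^{1/(4n)})$. Set $u=0$ after a zero sample or after the accumulation time. ∎

## 5. Illustrative Example

For suitable gains $k_i>0$ and rational exponents $0<a_1<a_2<a_3<1$, the policy

$$k(x)=-\sum_{i=1}^3k_i\operatorname{sig}^{a_i}(x_i)$$

makes the triple integrator small-time stable (Bhat and Bernstein, 2005). Solving $u=k(x)$ for $x_1$ gives $x_1=o(|(x_2,x_3,u)|)$. Hence $C=\{x_1=0\}$, and the points with $x_2x_3\neq0$ can serve as $C^\circ$.

Now introduce one identification error:

$$\dot x_1=x_2+\epsilon x_3,\qquad \dot x_2=x_3,\qquad \dot x_3=u.$$

Here $K_w$ is the $x_3$-axis and $\Psi(x,v)=v_1$. The consistency conditions are $x_2+\epsilon x_3=0$ and $x_3+\epsilon u=0$. For every $\epsilon\ne0$, their nonzero solutions in $C$ are regular points. Proposition 1 gives closed-loop solutions

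$$x_r(t)=r\,e^{-t/\epsilon}\,(0,\ 1,\ -1/\epsilon)^\top+o(r)$$

on an interval independent of $r$. Small-time stability is lost, however small the error. Since $3>2\cdot1$, Theorem 1 shows that every other policy in Definition 1 also fails for almost every perturbation of the full matrix $A$.

## 6. Conclusion

For continuous subanalytic static policies, fixed-time Lyapunov certificates can survive unstructured model error exactly when $n\le2m$ if the input matrix is known, and exactly when $n=m$ if it is not. Beyond these thresholds, no choice of cost or critic within this policy class removes the residual for a generic plant. Exact structural knowledge, such as a triangular form, avoids the theorem by restricting the plant to a null set. Controller memory also avoids it.

The results do not exclude practical convergence on compact sets, and they do not apply to weights that keep adapting. They leave open the cases of discontinuous or non-subanalytic policies. They also leave open finite-time convergence with a settling time that is discontinuous at the origin, which (1) cannot certify.

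## Appendix A. Proof of Lemma 4

We first recall the formal reduction of Hukuhara and Turrittin (see Wasow, 1985), with a proof of the form needed here. Consider formal Laurent series in a root of $\varepsilon$, with complex-valued analytic coefficients on an interval. We allow finitely many shrinkings of the interval, so any given nonzero series can be inverted.

*Claim.* For every square matrix $M$ of such series, there is an invertible $Y$ with

$$Y^{-1}(MY-\dot Y)=\Lambda+E,$$

where $\Lambda$ is diagonal and contains only negative powers of $\varepsilon$, and $E$ contains no negative powers.

We use induction on the size $l$ of $M$, the case $l=1$ being immediate. The cyclic vector lemma reduces the system to

$$\zeta^{(l)}+a_1\zeta^{(l-1)}+\dots+a_l\zeta=0.$$

Adding a scalar matrix to $M$ does not affect the claim, so we may assume $a_1=0$. Let $\sigma\ge0$ be the least rational number for which no $\varepsilon^{i\sigma}a_i$ has negative powers. If $\sigma=0$, the claim holds.

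Otherwise, in the variables $\varepsilon^{i\sigma}\zeta^{(i)}$, the system matrix is $\varepsilon^{-\sigma}(M_0(t)+\cdots)$. The companion matrix $M_0$ has trace zero and is not nilpotent for some $t$. Near that time its spectrum splits into two disjoint nonempty groups, so an analytic change of basis makes it block diagonal. Since $\sigma>0$, derivatives of changes of basis enter only at higher order. The remaining off-diagonal blocks are therefore removed order by order by solving Sylvester equations. Induction proves the claim.

Apply the claim to the formal linearization $M=\varepsilon^{-h}\partial_pG(\sum p_i\varepsilon^i,\varepsilon)$. Put

$$p^N=\sum_{i<N}p_i\varepsilon^i,\qquad M_N=\varepsilon^{-h}\partial_pG(p^N,\varepsilon).$$

Fix a sufficiently long truncation of $Y$. On a compact subinterval, it and its inverse are bounded by a fixed power of $1/\varepsilon$. For every large $N$, it transforms $M_N$ into $\Lambda+E_0(t)+o(1)$, where $E_0$ does not depend on $N$.

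Shrink the interval so that each $\operatorname{Re}\Lambda_{ii}$ vanishes identically or has constant sign for small $\varepsilon$. Integrating each scalar equation from the appropriate endpoint gives a right inverse of $d/dt-\Lambda$. Its operator norm on continuous functions is at most the length of the interval. On a short enough interval, a Neumann series absorbs $E_0+o(1)$. Transforming back and taking real parts gives a real right inverse $\mathcal G_\varepsilon$ of $d/dt-M_N$ with

$$\|\mathcal G_\varepsilon\|=O(\varepsilon^{-b}),$$

where $b\ge0$ is independent of $N$.

Write $p=p^N+\zeta$. The equation becomes $\dot\zeta-M_N\zeta=\mathcal F_\varepsilon(\zeta)$. Here $\mathcal F_\varepsilon(0)=O(\varepsilon^{N-h})$, and $\mathcal F_\varepsilon$ has Lipschitz constant $O(\varepsilon^{-h}\rho)$ on the ball $\|\zeta\|_\infty\le\rho$. Take $\rho=\varepsilon^{b+h+1}$ and a large $N\ge2b+2h+2$. For small $\varepsilon$, the map $\mathcal G_\varepsilon\mathcal F_\varepsilon$ is a contraction of this ball. Its fixed point gives a solution converging uniformly to $p_0$. ∎
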